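\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}

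\begin{document}
\title{An isomorphism theorem for Birkhoff sums over Gibbs measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify H\"older continuous $\bbR^d$-valued observables over two sided mixing subshifts of finite type with H\"older Gibbs measures, up to measure theoretic isomorphism and addition of a measurable coboundary. The entropy, the mean, the asymptotic covariance and the arithmetic type form a complete set of invariants. In particular, every aperiodic observable in this class is cohomologous, on the original probability space, to a finitely valued function whose iterates are independent and generate the system. The associated skew products are therefore isomorphic to skew products driven by a random walk. The proof converts a non-uniform error estimate in the local limit theorem into a domination by product measures, and combines this with a dyadic coupling and a category argument.
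\end{abstract}
\maketitle

\section{Introduction}

\subsection{Birkhoff sums and sums of independent variables}
Let $T$ be an invertible measure preserving map of a probability space $(X,\mu)$, let $f:X\to\bbR^d$ and set $S_n=\sum_{j=1}^nf\circ T^j$. When $T$ is hyperbolic and $f$ is regular, $S_n$ satisfies most of the limit theorems known for iid summands. We refer to \cite{GH,HH} for the central limit theorem (CLT), the Berry-Esseen theorem and the local limit theorem, to \cite{Haf,Jir} for non-uniform Berry-Esseen theorems, and to \cite{HL} for optimal Wasserstein rates.

Two kinds of structural results partly explain this. Gordin's method \cite{Gor} writes a centered $f$ as a martingale difference plus a coboundary. This is an identity on $X$, but the new summands are dependent. Almost sure invariance principles (see \cite{KMT,Gou,BLW}) produce independent summands, but on an enlarged probability space and with an error bound that grows with $n$. This paper asks whether one can have both: is $f$ an iid sequence plus a coboundary on $X$ itself? More generally, when do two systems produce the same sums?

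\subsection{Main results: classification up to cohomology}
By a \emph{Gibbs cocycle} we mean a triple $(X,\mu,f)$, where $X$ is a two sided topologically mixing subshift of finite type with more than one point, $\mu$ is the Gibbs measure of a H\"older continuous potential, and $f:X\to\bbR^d$ is H\"older continuous. The left shift is always denoted by $T$.

\begin{definition}
We say that $(X,\mu,f)$ and $(X',\mu',f')$ are \emph{isomorphic} if there are an isomorphism $\pi:(X,\mu,T)\to(X',\mu',T)$ of measure preserving systems and a measurable function $g:X\to\bbR^d$ such that
\begin{equation}\label{Coh}
f=f'\circ\pi+g\circ T-g\qquad\mu\text{-a.e.}
\end{equation}
\end{definition}

There are four natural invariants. The first three are the entropy $h=h_\mu(T)$, the mean $v=\int f\,d\mu$ and the covariance $\Sigma=\lim_n\frac1n\mathrm{Cov}(S_n)$. The fourth is the arithmetic type
$$
\Lambda=\big\{(t,c)\in\bbR^d\times\mathbb S^1:\ e^{it\cdot f}=c\,\chi\circ T/\chi\ \text{ a.e. for some measurable }\chi:X\to\mathbb S^1\big\},
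$$
which distinguishes the lattice and non-lattice cases of the local limit theorem. As usual, $f$ is called \emph{aperiodic} if $\Lambda=\{(0,1)\}$. Our main result is that there are no other invariants.

\begin{theorem}\label{Main}
Two $\bbR^d$-valued Gibbs cocycles are isomorphic if and only if
$$
(h,v,\Sigma,\Lambda)=(h',v',\Sigma',\Lambda').
$$
If $h>h'$ and $(v,\Sigma,\Lambda)=(v',\Sigma',\Lambda')$, then \eqref{Coh} holds with a factor map $\pi$.
\end{theorem}

\begin{corollary}\label{IID}
Let $(X,\mu,f)$ be an aperiodic Gibbs cocycle. Then there are measurable functions $Y,g:X\to\bbR^d$ such that
$$
f=Y+g\circ T-g\qquad\mu\text{-a.e.},
$$
the function $Y$ takes finitely many values, and the variables $Y\circ T^j$, $j\in\bbZ$, are independent and generate the Borel $\sigma$-algebra modulo $\mu$.
\end{corollary}

Thus $S_n$ differs from a random walk, which is a function of the same initial point, by an error that is bounded in probability. Via Markov partitions \cite{Bow}, both statements hold for H\"older observables and H\"older equilibrium states of mixing Anosov diffeomorphisms. They also cover stationary irreducible aperiodic Markov chains on a finite set with at least two states. In Section \ref{App} we deduce isomorphism theorems for $\bbR^d$-extensions and for generalized $T,T^{-1}$ transformations.

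For $f=f'=0$, Theorem \ref{Main} reduces to the theorems of Ornstein and Sinai \cite{Orn}, since Gibbs measures are Bernoulli \cite{Bow}. For cocycles with values in a compact group the corresponding theory is due to Rudolph \cite{Rud78,Rud83}. In the non-compact case, the closest result we know is that of Aaronson and Keane \cite{AK}. They showed that aperiodic recurrent random walks on $\bbZ$ with a finite seventh moment are isomorphic as infinite measure preserving maps. Their isomorphisms are not required to commute with translations or to cover an isomorphism of the bases, so they do not yield \eqref{Coh}. Cocycles have also been classified when $\pi$ is only an orbit equivalence \cite{GS}. In neither of these two settings are $h$ and $\Sigma$ invariants. We are not aware of an earlier proof of Theorem \ref{Main} even for two iid sequences.

The difficulty caused by non-compactness is that Ornstein's method changes a small proportion of the symbols at every step. The effect of these changes on $S_n$ accumulates, so it has to be cancelled on all time scales at once. Our starting point is a local version of the non-uniform estimates of Hafouta \cite{Haf}. A non-uniform error term is integrable. The local limit theorem then becomes a domination by a probability measure, and dominations can be multiplied over any number of blocks.

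We combine this with several known ideas: the category approach to Ornstein's theorem due to Burton and Rothstein (see \cite{BKS}), a marriage lemma in the spirit of Keane and Smorodinsky \cite{KS}, the dyadic scheme of \cite{KMT}, Marton's inequality \cite{Mar}, and smoothing by kernels with compactly supported Fourier transforms, as in \cite{Gou}.

\begin{remark}
We only prove that $g$ is measurable, so \eqref{Coh} does not by itself transfer convergence rates. In general $g$ cannot be bounded. Indeed, a bounded $g$ preserves the function $t\mapsto\lim_n\frac1n\ln\int e^{t\cdot S_n}d\mu$, which for an iid sequence determines its law.
\end{remark}

\section{Main abstract result}\label{Abs}
Let $G=\bbZ^{d_1}\times\bbR^{d_2}\subset\bbR^d$, where $d=d_1+d_2\geq1$. Integrals over $G$ are taken with respect to the product of the counting and Lebesgue measures. The dual group is $\widehat G=(\bbR/2\pi\bbZ)^{d_1}\times\bbR^{d_2}$. A \emph{kernel} is a continuous integrable function $\rho:G\to[0,\infty)$ whose Fourier transform $\hat\rho(t)=\int e^{it\cdot z}\rho(z)dz$ is $C^\infty$ and compactly supported on $\widehat G$. The product of a kernel and a nonnegative polynomial is a kernel. There are kernels which are probability densities and give mass arbitrarily close to $1$ to a given neighborhood of $0$: take the point mass on $\bbZ^{d_1}$ times a rescaled kernel on $\bbR^{d_2}$.

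A \emph{system} is a triple $(X,\mu,f)$ with the following properties. The measure $\mu$ is an ergodic shift invariant probability measure of positive entropy on $\cA^\bbZ$, where $\cA$ is finite, and $X$ is its support. The function $f:X\to G$ satisfies, for some $C>0$ and $\delta\in(0,1)$,
\begin{equation}\label{Hol}
|f(x)-f(\tilde x)|\leq C\delta^n\quad\text{whenever }x_j=\tilde x_j\text{ for all }-n<j\leq0.
\end{equation}
In particular, $S_n$ is measurable with respect to $\cF_n=\sigma(x_j:j\leq n)$.

Let $\mu_m$ be the law of $x_1\cdots x_m$. For a word $w$ with $\mu_m(w)>0$ we fix a point $x^w\in X$ with $x_1^w\cdots x_m^w=w$, and we set $s(w)=S_m(x^w)\in G$. For the empty word, $\mu_0(w)=1$ and $s(w)=0$. By \eqref{Hol}, $S_m(x)-s(x_1\cdots x_m)$ is bounded uniformly in $m$ and $x$.

Given $v\in\bbR^d$ and a positive definite matrix $\Sigma$, let $\varphi_k$ be the normal density on $\bbR^d$ with mean $kv$ and covariance $k\Sigma$, and let
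$$
\om_k(y)=k^{-d/2}\big(1+|y-kv|/\sqrt k\big)^{-d-1}.
$$

\begin{assumption}\label{Ass}
For every kernel $\rho$ there is a constant $C_\rho\geq1$ such that, almost surely, for all $k\geq1$, $m\geq0$, all words $w$ of length $m$ and all $y\in G$,
$$
\bbE\big[\rho\big(y+s(w)-S_{k+m}\big)\one_{\{x_{k+1}\cdots x_{k+m}=w\}}\,\big|\,\cF_0\big]\leq\mu_m(w)\big(\hat\rho(0)\varphi_k(y)+C_\rho k^{-1/2}\om_k(y)\big).
$$
\end{assumption}

This is the upper half of a mixing local limit theorem, with a non-uniform error of Berry-Esseen order. It will be verified in Section \ref{Gibbs}.

\begin{theorem}\label{AbsThm}
Let $(X,\mu,f)$ and $(X',\mu',f')$ be systems which satisfy Assumption \ref{Ass} with the same $G$, $v$ and $\Sigma$, and suppose that their entropies satisfy $h\geq h'$. Then there are a factor map $\pi:(X,\mu,T)\to(X',\mu',T)$ and a measurable $g:X\to G$ which satisfy \eqref{Coh}. If $h=h'$, then $\pi$ can be chosen to be an isomorphism.
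\end{theorem}

\section{Proof of Theorem \ref{AbsThm}}
Objects attached to the second system carry a prime. We write $\cL(\cdot)$ for laws and $d_{TV}$ for the total variation distance. All spaces are standard Borel, so conditional laws exist and couplings can be glued along a common marginal.

\subsection{Joinings with a transfer function}
Define a homeomorphism of $X\times X'\times G$ by
$$
\tau(x,x',y)=\big(Tx,Tx',y+f(Tx)-f'(Tx')\big).
$$
Let $\cJ$ be the set of $\tau$-invariant \emph{probability} measures whose first two marginals are $\mu$ and $\mu'$. It is closed in the space of probability measures with the weak topology, and so it is completely metrizable.

A \emph{test function} is a function $F:X\times X'\times G\to[-1,1]$ which depends on finitely many coordinates of $x$ and $x'$ and is $1$-Lipschitz in $y$. Every bounded Lipschitz function is a uniform limit of multiples of test functions. Hence the integrals of test functions generate the weak topology.

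Theorem \ref{AbsThm} will be deduced from the next two propositions, which are proved in Sections \ref{SecA} and \ref{SecB}.

\begin{proposition}\label{PropA}
The set $\cJ$ is not empty.
\end{proposition}

\begin{proposition}\label{PropB}
Suppose that $h\geq h'$. Let $\la\in\cJ$, let $F_1,\dots,F_r$ be test functions and let $\ve\in(0,1)$. Then there are $\tilde\la\in\cJ$ and a map $\Psi:X\to\cA'$ depending on finitely many coordinates such that
$$
\max_{q\leq r}|\tilde\la(F_q)-\la(F_q)|\leq15\ve\qquad\text{and}\qquad\tilde\la\{\Psi(x)\neq x_0'\}\leq15\ve.
$$
\end{proposition}

\subsection{Proof of Theorem \ref{AbsThm} relying on Propositions \ref{PropA} and \ref{PropB}}
Let $\mathcal U_n$ be the set of $\la\in\cJ$ such that $\la\{\Psi(x)\neq x_0'\}<1/n$ for some $\Psi$ depending on finitely many coordinates. The sets $\{\Psi(x)\neq x_0'\}$ are clopen, so $\mathcal U_n$ is open in $\cJ$. It is dense by Proposition \ref{PropB}. By Proposition \ref{PropA} and Baire's theorem there is a measure $\la\in\bigcap_n\mathcal U_n$.

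Under $\la$, the letter $x_0'$ is almost surely a measurable function of $x$. By invariance, $x'=\pi(x)$ for a factor map $\pi$. If $h=h'$, we also intersect with the dense open sets obtained by exchanging the two systems (and replacing $y$ by $-y$). Then $x$ is a function of $x'$ as well, so $\pi$ is an isomorphism.

Let $\la_x$ be the conditional law of $y$ given $x$. By invariance, for almost every $x$ the measure $\la_{Tx}$ is the translate of $\la_x$ by $(f-f'\circ\pi)(Tx)$. Let $g_0(x)\in G$ be the vector of the smallest medians of the coordinates under $\la_x$. Then $g_0\circ T-g_0=(f-f'\circ\pi)\circ T$, and \eqref{Coh} holds with $g=g_0\circ T^{-1}$.\qed

\subsection{Domination by product measures}
Let $\psi_k$ be the probability density on $G$ which is proportional to $\varphi_k+k^{-1/4}\om_k$. It is the same for both systems. We use the elementary bounds
\begin{equation}\label{Elem}
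|\nabla\varphi_k|+|\nabla\om_k|\leq Ck^{-1/2}\om_k,\qquad\om_k(y+z)\leq\big(1+|z|/\sqrt k\big)^{d+1}\om_k(y).
\end{equation}
They give $\int_G\om_k\leq C$ and $\int_G\varphi_k=1+O(k^{-1/2})$, so the normalizing constant of $\psi_k$ is $1+O(k^{-1/4})$. They also give
\begin{equation}\label{Shift}
d_{TV}\big(\psi_k,\psi_k(\cdot+z)\big)\leq C|z|/\sqrt k,\qquad z\in G,
\end{equation}
where it is enough to consider $|z|\leq\sqrt k$.

Fix a kernel $\rho$ which is a probability density. Let $Z=(Z_n)_{n\geq1}$ be iid with density $\rho$ and independent of $x$. Put $Z_0=0$ and
$$
\tilde S_n=S_n+Z_n.
$$
Note that the noise is added to the positions and not to the increments, so it does not accumulate.

A \emph{scheme} is a finite sequence of pairs of integers $(k_i,m_i)$, $1\leq i\leq p$, with $k_i\geq1$ and $m_i\geq0$. Its $i$-th step consists of a gap of length $k_i$ followed by a word of length $m_i$. With $t_i=\sum_{l\leq i}(k_l+m_l)$, the \emph{data} of the scheme are
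$$
w_i=x_{t_i-m_i+1}\cdots x_{t_i},\qquad W_i=\tilde S_{t_i}-\tilde S_{t_{i-1}}-s(w_i),\qquad1\leq i\leq p.
$$

\begin{lemma}\label{Dom}
There is a constant $C$, depending only on $\rho$ and the system, such that for every scheme with $\min_ik_i\geq k\geq1$,
$$
\cL\big((W_i,w_i)_{i\leq p}\big)\leq e^{Cpk^{-1/4}}\bigotimes_{i=1}^p\big(\psi_{k_i}\otimes\mu_{m_i}\big).
$$
\end{lemma}

\begin{proof}
Put $\eta=k^{-1/4}$. By \eqref{Elem} there is a polynomial $Q(z)=C_1(1+|z|^2)^{d+1}$, not depending on $k$, such that for all $l\geq k$,
\begin{equation}\label{Sh2}
\begin{split}
\big(\varphi_l+C_\rho l^{-1/2}\om_l\big)(y+z)&\leq\varphi_l(y)+l^{-1/2}Q(z)\om_l(y)\\
&\leq\big(1+\eta Q(z)\big)\big(\varphi_l+l^{-1/4}\om_l\big)(y).
\end{split}
\end{equation}
Set $b=1+\eta Q$. Condition on $\cF_{t_{i-1}}$ and on $(Z_n)_{n\leq t_{i-1}}$, and write $z=Z_{t_{i-1}}$. The conditional law of $(W_i,w_i)$, weighted by $b(Z_{t_i})$, has at $(y,w)$ the density
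$$
\bbE\big[(\rho b)\big(y+z+s(w)-(S_{t_i}-S_{t_{i-1}})\big)\one_{\{w_i=w\}}\,\big|\,\cF_{t_{i-1}}\big].
$$
Apply Assumption \ref{Ass} to the two kernels $\rho$ and $\rho Q$, and then use \eqref{Sh2}. The density is at most
$$
(1+C\eta)\mu_{m_i}(w)\big(\varphi_{k_i}+C_\rho k_i^{-1/2}\om_{k_i}\big)(y+z)\leq(1+C'\eta)\,b(z)\,\psi_{k_i}(y)\mu_{m_i}(w).
$$
Now let $F$ be a nonnegative function of the data. Since $b\geq1$, we have $\bbE[F]\leq\bbE[F\,b(Z_{t_p})]$. We apply the last bound for $i=p,p-1,\dots,1$. The weight which remains at the end is $b(0)=1+C_1\eta$, and the lemma follows.
\end{proof}

\subsection{Lifting a coupling}
Denote relative entropy by $H(\cdot|\cdot)$. We will use Marton's inequality (\cite{Mar}, see also \cite[Ch.~8]{BLM}). It states that if $\nu$ is a product of $M$ probability measures, then a random vector $Y$ can be coupled with a vector $\tilde Y$ of law $\nu$ so that
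\begin{equation}\label{Marton}
\frac1M\sum_{j=1}^M\bbP(Y_j\neq\tilde Y_j)\leq\Big(\frac{H(\cL(Y)|\nu)}{2M}\Big)^{1/2}.
\end{equation}
The coupling is made of successive maximal couplings, so it depends measurably on parameters.

\begin{lemma}\label{Lift}
For $1\leq j\leq M$ let $\nu_j$ and $\nu_j'$ be probability measures, and let $\phi_j$ and $\phi_j'$ be $G$-valued Borel maps on the corresponding spaces. Let $E_j\subset\{(y,y'):\phi_j(y)=\phi_j'(y')\}$ be a Borel set with $\Theta_j(E_j)\geq1-\ve$ for some coupling $\Theta_j$ of $\nu_j$ and $\nu_j'$. Let $Y$ and $Y'$ be random vectors with
$$
\cL(Y)\leq e^{M\eta}\bigotimes_j\nu_j,\qquad\cL(Y')\leq e^{M\eta}\bigotimes_j\nu_j',
$$
and set $V_j=\phi_j(Y_j)$ and $V_j'=\phi_j'(Y_j')$. Then every coupling of $V=(V_j)$ and $V'=(V_j')$ extends to a coupling of $Y$ and $Y'$ such that
$$
\frac1M\sum_{j=1}^M\bbP\big(V_j=V_j',\ (Y_j,Y_j')\notin E_j\big)\leq2\ve+3\sqrt\eta.
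$$
\end{lemma}

\begin{proof}
Disintegrate $\nu_j=\int Q_j(z,\cdot)\alpha_j(dz)$ over $\phi_j$, and do the same for $\nu_j'$. The chain rule for relative entropy gives
$$
H\Big(\cL(V)\,\Big|\bigotimes_j\alpha_j\Big)+\bbE\,H\Big(\cL(Y|V)\,\Big|\bigotimes_jQ_j(V_j,\cdot)\Big)\leq M\eta.
$$
Apply \eqref{Marton} to $V$. Apply it also to $Y$ conditionally on $V$, and use Jensen's inequality. We obtain a vector $\tilde Y$, whose law given $V$ is $\bigotimes_jQ_j(V_j,\cdot)$, and the bounds
\begin{equation}\label{Two}
\frac1M\sum_jd_{TV}(\cL(V_j),\alpha_j)\leq\sqrt\eta,\qquad\frac1M\sum_j\bbP(Y_j\neq\tilde Y_j)\leq\sqrt\eta.
\end{equation}
Define $\tilde Y'$ in the same way.

Next we couple the conditional laws at one site $j$, which is dropped from the notation. Let $\hat\alpha=\alpha\vee\alpha'$. The image of $\Theta|_E$ under $\phi$ lies below both $\alpha$ and $\alpha'$, and so $\hat\alpha(G)\leq1+\ve$. Write
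$$
\Theta|_E=\int\theta(z,\cdot)\hat\alpha(dz),
$$
where $\theta(z,\cdot)$ is carried by $\{\phi=\phi'=z\}$. The first marginal of $\Theta|_E$ is at most $\nu$, and $\alpha\leq\hat\alpha$. Hence for $\hat\alpha$-almost every $z$ the first marginal of $\theta(z,\cdot)$ is at most $Q(z,\cdot)$. Similarly, its second marginal is at most $Q'(z,\cdot)$. For the exceptional $z$ we put $\theta(z,\cdot)=0$.

By adding the normalized product of the two residual measures, we complete $\theta(z,\cdot)$ to a coupling $\Gamma(z,z)$ of $Q(z,\cdot)$ and $Q'(z,\cdot)$. Then
\begin{equation}\label{Site}
\int\Gamma(z,z)(E^c)\,\alpha(dz)\leq\int\big(1-\theta(z,E)\big)\hat\alpha(dz)=\hat\alpha(G)-\Theta(E)\leq2\ve.
\end{equation}
For $z\neq z'$ let $\Gamma(z,z')=Q(z,\cdot)\otimes Q'(z',\cdot)$.

Given $(V,V')$, draw the pairs $(\tilde Y_j,\tilde Y_j')$ independently with laws $\Gamma_j(V_j,V_j')$. Then $(V,\tilde Y)$ and $(V',\tilde Y')$ have the same laws as in the first paragraph. Draw $Y$ from its conditional law given $(V,\tilde Y)$, and $Y'$ from its conditional law given $(V',\tilde Y')$. The required bound follows from \eqref{Site}, the first inequality in \eqref{Two}, and the second inequality in \eqref{Two} used once for each system.
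\end{proof}

\subsection{The dyadic coupling and proof of Proposition \ref{PropA}}\label{SecA}
We use the same density $\rho$ for both systems. Fix $L\geq1$ and let $n=2^JL$. For $0\leq l\leq J$, the intervals of level $l$ are $((j-1)2^lL,j2^lL]$, $1\leq j\leq2^{J-l}$. An interval is \emph{matched} if $\tilde S=\tilde S'$ at both of its endpoints. Let $p_l$ be the expected proportion of intervals of level $l$ which are not matched. Proposition \ref{PropA} follows from the next lemma.

\begin{lemma}\label{Dyad}
(i) There is a coupling of $(\tilde S_{jL})_{j\leq2^J}$ and $(\tilde S'_{jL})_{j\leq2^J}$ such that $p_l\leq C(2^lL)^{-1/8}$ for all $l\leq J$. The constant $C$ does not depend on $l$, $L$ or $J$.

(ii) For each $J$, extend this coupling in any way to a coupling of $(x,Z)$ and $(x',Z')$, and set
\begin{equation}\label{LaJ}
\la_J=\frac1n\sum_{t=1}^n\cL\big(T^tx,T^tx',S_t-S_t'\big).
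\end{equation}
Then $(\la_J)$ is tight, and all its limit points as $J\to\infty$ belong to $\cJ$.
\end{lemma}

\begin{proof}
(i) By Lemma \ref{Dom}, the laws of $\tilde S_n$ and $\tilde S_n'$ are both within $Cn^{-1/4}$ of $\psi_n$ in total variation. Since $\tilde S_0=\tilde S_0'=0$, a maximal coupling gives $p_J\leq Cn^{-1/4}$.

Suppose that the increments over the intervals of level $l+1$ have been coupled, and put $k=2^lL$. Let $Y_j$ be the pair of increments of $\tilde S$ over the two halves of the $j$-th such interval, and let $\phi_j$ be their sum. Lemma \ref{Dom}, applied to the scheme whose steps are all $(k,0)$, allows us to use Lemma \ref{Lift} with
$$
\nu_j=\nu_j'=\psi_k\otimes\psi_k,\qquad E_j=\{y=y'\},\qquad\ve=0,\qquad\eta=Ck^{-1/4}.
$$
If an interval is matched and $Y_j=Y_j'$, then both of its halves are matched. Hence $p_l\leq p_{l+1}+Ck^{-1/8}$, and (i) follows by summation.

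(ii) If $t$ belongs to a matched interval of level $l$ with left endpoint $t_0$, then
$$
|S_t-S_t'|\leq|Z_{t_0}|+|Z_{t_0}'|+2^lL(\|f\|_\infty+\|f'\|_\infty).
$$
Therefore $\limsup_{R\to\infty}\sup_{J\geq l}\la_J\{|y|>R\}\leq C(2^lL)^{-1/8}$ for every $l$, which proves tightness. The first two marginals of $\la_J$ are $\mu$ and $\mu'$. Moreover, $\tau$ maps the $t$-th triple in \eqref{LaJ} to the next one, so $d_{TV}(\tau_*\la_J,\la_J)\leq1/n$. Since $\tau$ is continuous, the limit points belong to $\cJ$.
\end{proof}

\subsection{Proof of Proposition \ref{PropB}}\label{SecB}
Lemma \ref{Dyad} leaves us free to choose the coupling inside the intervals of length $L$, which we call \emph{blocks}. We will fill most blocks with pairs of long words which imitate $\la$, and in which the second word is almost a function of the first. The gaps between the words will be used to reset the difference of the two sums.

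\subsubsection{An almost deterministic coupling of words}
For a test function $F$ and words $w,w'$ of length $m$, set
$$
F^{(m)}(w,w',y)=\frac1m\sum_{j=0}^{m-1}F\big(\tau^{-j}(T^mx^w,T^mx^{w'},y)\big).
$$
Suppose that $x_{-m+1}\cdots x_0=w$ and $x'_{-m+1}\cdots x'_0=w'$. Then for all $y,\tilde y\in G$,
\begin{equation}\label{Avg}
\Big|\frac1m\sum_{j=0}^{m-1}F\big(\tau^{-j}(x,x',\tilde y)\big)-F^{(m)}(w,w',y)\Big|\leq|y-\tilde y|+\frac{C_F}m.
\end{equation}
Indeed, by \eqref{Hol} the $G$-coordinates in the two $j$-th terms differ by at most $|y-\tilde y|+C\delta^{m-j}$. The letters on which $F$ depends agree for all but a bounded number of indices $j$.

\begin{lemma}\label{Words}
In the setting of Proposition \ref{PropB} there are, for every $m$, a random triple $(w,w',y)$ with $\cL(w)=\mu_m$, $\cL(w')=\mu_m'$ and $y\in G$, and a map $c_m:\cA^m\to(\cA')^m$, such that as $m\to\infty$:
\begin{itemize}
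\item[(a)] $\bbE[F_q^{(m)}(w,w',y)]\to\la(F_q)$ for all $q\leq r$;
\item[(b)] $y/\sqrt m\to0$ and $\big(y-s(w)+s'(w')\big)/\sqrt m\to0$ in probability;
\item[(c)] $\bbE[e_m(w,w')]\to0$, where $e_m(w,w')$ is the proportion of places at which $w'$ differs from $c_m(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ and let $\bar m=\lfloor(1-\theta)m\rfloor$. A bar over a word of length $m$ denotes its last $\bar m$ letters. Since $h\geq h'$ and $h>0$, there is $\beta>0$ with $(1-\theta)(h'+\beta)<h-\beta$. By the Shannon-McMillan theorem, there are sets of words $\cR$ and $\cC$ with $\mu_m(\cR)\to1$ and $\mu'_{\bar m}(\cC)\to1$ such that
$$
\max_{w\in\cR}\mu_m(w)\leq e^{-m(h-\beta)},\qquad|\cC|\leq e^{\bar m(h'+\beta)}.
$$

Start with $(x,x',y)$ of law $\la$, and put $w=x_{-m+1}\cdots x_0$ and $\bar w'=x'_{-\bar m+1}\cdots x'_0$. Consider the $r+1$ random variables
\begin{equation}\label{Func}
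F_q^{(\bar m)}(\bar w,\bar w',y)\quad(q\leq r),\qquad\one\big\{|y|+|y-s(\bar w)+s'(\bar w')|>m^{1/4}\big\}.
\end{equation}
By \eqref{Avg} and invariance, the expectations of the first $r$ tend to $\la(F_q)$. The expectation of the last one tends to $0$. Indeed, $y-s(\bar w)+s'(\bar w')$ is within a bounded distance of the $G$-coordinate of $\tau^{-\bar m}(x,x',y)$, which has the same law as $y$.

View the law of $(w,\bar w')$ as a matrix $A$, with rows indexed by $w$ and columns indexed by $\bar w'$. If the conditional laws of $y$ given $(w,\bar w')$ are kept fixed, then the expectations of \eqref{Func} are linear functionals of $A$. Consider the nonnegative matrices which vanish where $A$ vanishes, agree with $A$ in the columns outside $\cC$, and have the same row sums, column sums and $r+1$ functionals as $A$. They form a nonempty compact polytope. Let $\tilde A$ be one of its vertices.

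Let $R$ be the number of rows which have positive mass in the columns of $\cC$. The number of nonzero entries of $\tilde A$ in these columns is at most the number of linear equations they satisfy, namely $R+|\cC|+r+1$. Each of the $R$ rows contains at least one such entry. Hence at most $|\cC|+r+1$ rows contain more than one. The total mass of these rows is at most
$$
1-\mu_m(\cR)+(|\cC|+r+1)e^{-m(h-\beta)},
$$
which tends to $0$. Since also $\mu'_{\bar m}(\cC)\to1$, under $\tilde A$ the word $\bar w'$ coincides with a function of $w$ with probability tending to $1$. We use this function for the last $\bar m$ letters of $c_m(w)$, and choose the other letters arbitrarily.

Now draw $(w,\bar w')$ with law $\tilde A$, and draw $y$ from the conditional law fixed above. Complete $\bar w'$ to a word $w'$ of length $m$ according to the conditional law of $\mu_m'$ given the last $\bar m$ letters. Then $w$ and $w'$ have the required laws, and the expectations of \eqref{Func} are unchanged. Using \eqref{Avg} again, we get
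$$
\limsup_m\big|\bbE[F_q^{(m)}(w,w',y)]-\la(F_q)\big|\leq2\theta,\qquad\limsup_m\bbE[e_m(w,w')]\leq\theta.
$$

Finally, Assumption \ref{Ass} with the empty word shows that $(S_l-lv)/\sqrt l$ and $(S'_l-lv)/\sqrt l$, $l\geq1$, are tight. Up to bounded errors, $s(w)-s(\bar w)$ and $s'(w')-s'(\bar w')$ are distributed as $S_{m-\bar m}$ and $S'_{m-\bar m}$. Together with the last variable in \eqref{Func}, this gives
$$
\lim_{\theta\to0}\limsup_m\bbP\big(|y|+|y-s(w)+s'(w')|>\theta^{1/4}\sqrt m\big)=0.
$$
The lemma follows by letting $\theta=\theta_m$ tend to $0$ sufficiently slowly.
\end{proof}

\subsubsection{A model for one block}
Fix an integer $K\geq8(r+1)\ve^{-3}$. Then fix the density $\rho$ so that
\begin{equation}\label{Noise}
\bbP(|Z_1|>\ve)\leq\ve/K.
\end{equation}
For a large $m$ put
$$
k=\lfloor m/K\rfloor,\qquad N=k+m,\qquad L=(K+2)N.
$$
To a \emph{phase} $a\in\{0,\dots,N-1\}$ we attach the following scheme, which has $K+1$ steps and total length $L$:
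\begin{equation}\label{Scheme}
(k+a,m),\ \underbrace{(k,m),\dots,(k,m)}_{K-1},\ (2N-a,0).
\end{equation}
All its gaps have length at least $k$. Its $K$ nonempty words end at the times $a+iN$, $1\leq i\leq K$, and they cover a proportion $Km/L\geq1-3/K$ of the block. Let $\nu^a$ and $\nu'^a$ be the product measures which Lemma \ref{Dom} associates with this scheme in the two systems.

For data $(W_i,w_i)_{i\leq K+1}$ and $(W_i',w_i')_{i\leq K+1}$ define
\begin{equation}\label{Delta}
\Delta_i=\sum_{l\leq i}\big(W_l+s(w_l)-W_l'-s'(w_l')\big).
\end{equation}
Let $E$ be the set of pairs of data for which $\Delta_{K+1}=0$,
\begin{equation}\label{Eset}
\max_{q\leq r}\Big|\frac1K\sum_{i=1}^KF_q^{(m)}(w_i,w_i',\Delta_i)-\la(F_q)\Big|\leq\ve\qquad\text{and}\qquad\frac1K\sum_{i=1}^Ke_m(w_i,w_i')\leq\ve.
\end{equation}

\begin{lemma}\label{Model}
If $m$ is large enough, then for every phase $a$ some coupling of $\nu^a$ and $\nu'^a$ gives mass at least $1-\ve$ to $E$.
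\end{lemma}

\begin{proof}
Let $(w_i,w_i',y_i)$, $1\leq i\leq K$, be independent copies of the triple from Lemma \ref{Words}. Put $y_0=y_{K+1}=0$, and let $w_{K+1}$ and $w'_{K+1}$ be empty. Set
$$
z_i=y_i-s(w_i)+s'(w_i')-y_{i-1}\in G,\qquad1\leq i\leq K+1.
$$
Given all the triples, draw the pairs $(W_i,W_i')$ independently, so that both marginals are $\psi_{k_i}$ and the probability of $\{W_i=W_i'+z_i\}$ is maximal. The conditional marginals do not depend on the triples, so we obtain a coupling of $\nu^a$ and $\nu'^a$.

By \eqref{Shift}, the probability that $\Delta_i\neq y_i$ for some $i\leq K+1$ is at most
$$
\sum_{i=1}^{K+1}\bbE\big[\min(1,C|z_i|/\sqrt k)\big].
$$
Since $K$ is fixed, Lemma \ref{Words}(b) shows that this tends to $0$ as $m\to\infty$, uniformly in $a$. Next, consider \eqref{Eset} with $y_i$ in place of $\Delta_i$. By parts (a) and (c) of Lemma \ref{Words} and Chebyshev's inequality, for large $m$ it fails with probability at most $4(r+1)/(K\ve^2)\leq\ve/2$.
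\end{proof}

\subsubsection{Reading the phase from the first system}
In order to recover $x'$ from $x$, the positions of the words must be functions of $x$. Let $0<\kappa<1/(2L)$. The measure $\mu$ is ergodic and has no atoms. By Rokhlin's lemma there is therefore a function $u:X\to\{0,\dots,N-1\}$ with
\begin{equation}\label{Phase}
\mu\{u\circ T\not\equiv u-1\ \mathrm{mod}\ N\}<\kappa.
\end{equation}
Indeed, take $u\equiv-i$ on the $i$-th level of a tall tower which almost fills $X$. After an approximation, we may assume that $u$ depends on finitely many coordinates.

Let $M=2^J$. The phase of the $j$-th block is $u_j=u(T^{(j-1)L}x)$, and we write $\bu=(u_1,\dots,u_M)$. Since $N$ divides $L$, we have $\bbP(u_{j+1}\neq u_j)\leq L\kappa$. Hence the Shannon entropy of $\bu$ satisfies
\begin{equation}\label{Ent}
\frac{H(\bu)}M\leq\frac{\ln N}M+H_2(L\kappa)+L\kappa\ln N,
\end{equation}
where $H_2$ is the binary entropy function. For fixed $m$, the right hand side can be made as small as we like by taking $\kappa$ small and $J$ large.

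Let $V$ and $V'$ be the vectors of increments of $\tilde S$ and $\tilde S'$ over the $M$ blocks, coupled as in Lemma \ref{Dyad}(i). Form a preliminary coupling $\bbP_0$ as follows. Given $(V,V')$, draw $(x,Z)$ from its conditional law given $V$, and independently draw $(x',Z')$ from its conditional law given $V'$.

Fix a value $\ba=(a_j)$ of $\bu$ which has positive probability. Let $Y_j$ and $Y_j'$ be the data of the two systems in the $j$-th block, for the scheme \eqref{Scheme} with phase $a_j$. Then $V_j=\sum_i(W_i+s(w_i))$ is a function of $Y_j$, and the same holds for $V_j'$ and $Y_j'$. Conditioning on an event multiplies a measure by at most the reciprocal of the probability of that event. So Lemma \ref{Dom}, applied to the concatenation of the $M$ schemes, shows that under $\bbP_0(\,\cdot\,|\bu=\ba)$,
$$
\cL(Y)\leq e^{M\eta(\ba)}\bigotimes_j\nu^{a_j},\qquad\cL(Y')\leq e^{M\eta(\ba)}\bigotimes_j\nu'^{a_j},
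$$
where
$$
\eta(\ba)=C(K+1)k^{-1/4}+\frac1M\ln\frac1{\bbP_0(\bu=\ba)}.
$$
Apply Lemma \ref{Lift} to these two laws and to the conditional joint law of $(V,V')$, with $E_j=E$. This is possible by Lemma \ref{Model}. Extend the resulting coupling of $Y$ and $Y'$ to a coupling of the conditional laws of $(x,Z)$ and of $(x',Z')$ given $\bu=\ba$. Finally, average over $\ba$.

We obtain a new coupling $\bbP$. Each of $(x,Z)$, $(\bu,x',Z')$ and $(V,V')$ has the same law under $\bbP$ as under $\bbP_0$. In particular, Lemma \ref{Dyad}(ii) applies to $\bbP$. With the data now taken according to the phases $\bu$, Jensen's inequality gives
\begin{equation}\label{Fine}
\frac1M\sum_j\bbP\big(V_j=V_j',\ (Y_j,Y_j')\notin E\big)\leq2\ve+3\Big(C(K+1)k^{-1/4}+\frac{H(\bu)}M\Big)^{1/2}.
\end{equation}

\subsubsection{Completing the proof of Proposition \ref{PropB}}
Let $t_{j,i}=(j-1)L+u_j+iN$, $1\leq i\leq K$, be the times at which the words of the $j$-th block end. We call this block \emph{good} if the following hold:
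\begin{enumerate}
\item the block is matched;
\item $(Y_j,Y_j')\in E$;
\item $u(T^{(j-1)L+t}x)\equiv u_j-t\pmod N$ for all $0\leq t\leq L$;
\item $|Z_{t_{j,i}}|\leq\ve$ and $|Z'_{t_{j,i}}|\leq\ve$ for all $1\leq i\leq K$.
\end{enumerate}

We bound the probabilities of failure, averaged over $j$. Condition (1) fails with probability at most $CL^{-1/8}$. The probability that (1) holds and (2) fails is bounded by \eqref{Fine}. Condition (3) fails with probability at most $L\kappa$, by \eqref{Phase}.

For (4), note that $Z$ is independent of $\bu$. The variables $Z_t'$ with $L\nmid t$ are independent of $V'$. By the definition of $\bbP_0$, they are therefore independent of $\bu$ under $\bbP_0$, and hence under $\bbP$. None of the times $t_{j,i}$ is a multiple of $L$. So by \eqref{Noise}, condition (4) fails with probability at most $2\ve$.

The constants above depend on $\rho$, but not on $m$, $\kappa$ or $J$. We choose first $m$ large and then $\kappa$ small. By \eqref{Ent}, for all large $J$ the expected proportion of blocks which are not good is then at most $5\ve$.

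We now define $\Psi$. If $l=u(x)<m$, let $\Psi(x)$ be the $(m-l)$-th letter of $c_m(x_{l-m+1}\cdots x_l)$. Otherwise let $\Psi(x)$ be a fixed letter. This map depends on finitely many coordinates, and it does not depend on $J$.

Consider a good block. By (3), as $t$ runs through the $i$-th word, the letters $\Psi(T^tx)$ spell $c_m(w_i)$. So by \eqref{Eset}, the proportion of times $t$ in the block with $\Psi(T^tx)\neq x_t'$ is at most $\ve+3/K\leq2\ve$.

By (1) and \eqref{Delta}, we have $\tilde S-\tilde S'=\Delta_i$ at the time $t_{j,i}$. By (4), $S-S'$ is within $2\ve$ of $\Delta_i$ at this time. Hence, by \eqref{Avg} and \eqref{Eset}, the average of $F_q(T^tx,T^tx',S_t-S_t')$ over the block differs from $\la(F_q)$ by at most
$$
6/K+2\ve+C_{F_q}/m+\ve\leq5\ve,
$$
provided that $m$ was chosen large enough.

Adding the contribution of the other blocks, we see that for all large $J$ the measures \eqref{LaJ} satisfy
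$$
\max_{q\leq r}|\la_J(F_q)-\la(F_q)|\leq15\ve,\qquad\la_J\{\Psi(x)\neq x_0'\}\leq7\ve.
$$
Both inequalities pass to weak limits. By Lemma \ref{Dyad}(ii), the sequence $(\la_J)$ has a limit point $\tilde\la\in\cJ$, and the proof is complete.\qed

\section{Gibbs measures: proof of Theorem \ref{Main}}\label{Gibbs}

\subsection{Transfer operators}
Let $(X,\mu,f)$ be a Gibbs cocycle. The measure $\mu$ is mixing and has full support and positive entropy. By Sinai's lemma \cite{Bow}, after adding a H\"older coboundary we may assume that $f$ depends only on the past $\xi=(x_j)_{j\leq0}$. There is a H\"older function $U$ of the past such that $\mu(x_1=a|\cF_0)=e^{U(\xi a)}$ whenever $\xi a$ is admissible.

Let $B$ be the space of H\"older functions of the past, with a sufficiently small exponent. For $t\in\bbR^d$ and $b\in B$ set
$$
R_tb(\xi)=\sum_ae^{U(\xi a)+it\cdot f(\xi a)}b(\xi a),\qquad\text{so that}\qquad R_t^kb=\bbE\big[e^{it\cdot S_k}\,b\circ T^k\,\big|\,\cF_0\big].
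$$
These are the usual twisted transfer operators of the inverse shift. We need the following classical facts; see \cite{GH} and \cite[Ch.~4]{PP}, and see \cite{PP2} for the regularity of measurable solutions in (F2).
\begin{itemize}
\item[(F1)] The map $t\mapsto R_t$ is analytic. For $t$ near $0$ we have $R_t^k=\zeta(t)^k\Pi_t+N_t^k$, where $\zeta$, $\Pi$ and $N$ are smooth in $t$ and $\|N_t^k\|\leq C\delta^k$ for some $\delta<1$. Moreover, $\Pi_0b=\int b\,d\mu$ and
$$
\ln\zeta(t)=it\cdot v-\tfrac12t\cdot\Sigma t+O(|t|^3).
$$
\item[(F2)] The spectral radius of $R_t$ is at most $1$. It equals $1$ if and only if $(t,c)\in\Lambda$ for some $c$. In that case $e^{it\cdot f}=c\,\chi/(\chi\circ T^{-1})$ for some $\chi\in B$ with $|\chi|=1$.
\item[(F3)] We have $t\cdot\Sigma t=0$ if and only if $t\cdot(f-v)$ is a H\"older coboundary.
\end{itemize}

\subsection{A non-uniform mixing local limit theorem}
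The proof of the next result is the usual Fourier argument of \cite{GH}. As in \cite{Haf}, the weight in the error term comes from estimating derivatives of the characteristic function.

\begin{proposition}\label{LLT}
Let $(X,\mu,f)$ be a Gibbs cocycle such that $f$ depends only on the past and takes values in $G=\bbZ^{d_1}\times\bbR^{d_2}$. Suppose that $\Sigma$ is positive definite and that the spectral radius of $R_t$ is less than $1$ for all $t\in\widehat G\setminus\{0\}$. Then Assumption \ref{Ass} holds.
\end{proposition}

\begin{proof}
For a word $w$ of length $m$ let
$$
b_{w,t}=\mu_m(w)^{-1}\,\bbE\big[e^{it\cdot(S_m-s(w))}\one_{\{x_1\cdots x_m=w\}}\,\big|\,\cF_0\big],\qquad t\in\widehat G.
$$
This function vanishes unless $\xi w$ is admissible, which is a condition on the last letter of $\xi$. Where it does not vanish it equals $e^{A_w+it\cdot D_w}$, with
$$
A_w(\xi)=\sum_{j=1}^mU(\xi w_1\cdots w_j)-\ln\mu_m(w),\qquad D_w(\xi)=\sum_{j=1}^mf(\xi w_1\cdots w_j)-s(w).
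$$
By H\"older continuity and the Gibbs property, the H\"older norms of $A_w$ and $D_w$ are bounded independently of $w$. Hence $b_{w,t}$ and each of its derivatives in $t$ are bounded in $B$, uniformly in $w$ and in $t\in\operatorname{supp}\hat\rho$. Moreover, $\Pi_0b_{w,0}=1$.

By Fourier inversion, the left hand side in Assumption \ref{Ass}, divided by $\mu_m(w)$, equals
\begin{equation}\label{Inv}
(2\pi)^{-d}\int_{\widehat G}e^{-it\cdot y}\hat\rho(t)\,(R_t^kb_{w,t})(\xi)\,dt.
\end{equation}
Let $\chi_0$ be a smooth cutoff function which is supported in a small ball around $0$ and equals $1$ near $0$. Put $\beta(t)=\chi_0(t)\hat\rho(t)(\Pi_tb_{w,t})(\xi)$ and write
$$
\hat\rho(t)(R_t^kb_{w,t})(\xi)=\zeta(t)^k\beta(t)+\mathcal E_k(t).
$$
All the estimates below are uniform in $w$ and $\xi$.

We first treat $\mathcal E_k$. The powers of $N_t$ decay exponentially fast. So do the powers of $R_t$, uniformly on compact subsets of $\widehat G\setminus\{0\}$. Differentiating a $k$-th power a bounded number of times costs only a polynomial factor in $k$. Thus $\mathcal E_k$ is supported in $\operatorname{supp}\hat\rho$, and its derivatives of order at most $d+1$ are $O(\delta_1^k)$ for some $\delta_1<1$. After integration by parts, its contribution to \eqref{Inv} is at most
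$$
C\delta_1^k(1+|y|)^{-d-1}\leq C\delta_1^k(1+k|v|)^{d+1}(1+|y-kv|)^{-d-1}\leq C'k^{-1/2}\om_k(y).
$$

In the main term we substitute $t=\theta/\sqrt k$. If the ball is small enough, then (F1) gives, for $t$ in this ball,
$$
e^{-ikt\cdot v}\zeta(t)^k=e^{-\frac12\theta\cdot\Sigma\theta+r_k(\theta)},\qquad|r_k(\theta)|\leq\tfrac14\theta\cdot\Sigma\theta,\qquad|\partial^\alpha r_k(\theta)|\leq Ck^{-1/2}(1+|\theta|)^3
$$
for all $|\alpha|\leq d+1$. Also $\beta(0)=\hat\rho(0)$, and the derivatives of $\beta$ are bounded. Hence there is $c>0$ such that for all $\theta\in\bbR^d$ and $|\alpha|\leq d+1$,
$$
\Big|\partial_\theta^\alpha\Big(e^{-ikt\cdot v}\zeta(t)^k\beta(t)-\hat\rho(0)e^{-\frac12\theta\cdot\Sigma\theta}\Big)\Big|\leq Ck^{-1/2}e^{-c|\theta|^2}.
$$
Outside the ball the first term is read as $0$, and the bound holds because $|\theta|\geq c\sqrt k$ there. The Gaussian term contributes $\hat\rho(0)\varphi_k(y)$ to \eqref{Inv}. We integrate the difference by parts, up to $d+1$ times, against $e^{-i\theta\cdot(y-kv)/\sqrt k}$. This bounds its contribution by $Ck^{-1/2}\om_k(y)$.
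\end{proof}

\subsection{Proof of Theorem \ref{Main}}
Suppose first that the two cocycles are isomorphic. Then $h=h'$, and $\Lambda=\Lambda'$ follows directly from \eqref{Coh}. The sequence
$$
S_n-S_n'\circ\pi=g\circ T^{n+1}-g\circ T
$$
is bounded in probability. So the ergodic theorem gives $v=v'$, and the CLT gives $\Sigma=\Sigma'$.

Conversely, suppose that $h\geq h'$ and $(v,\Sigma,\Lambda)=(v',\Sigma',\Lambda')$. We may add H\"older coboundaries to $f$ and $f'$, and we may apply the same invertible affine map to both. We therefore assume that $f$ and $f'$ depend only on the past.

Let $\Lambda_0$ be the projection of $\Lambda$ to $\bbR^d$. It is a subgroup, and it is closed by (F2) and the upper semicontinuity of the spectral radius. After a linear change of coordinates we have
$$
\Lambda_0=\bbR^{d_0}\times(2\pi\bbZ)^{d_1}\times\{0\}^{d_2}.
$$
Let $e_j$ be the coordinate vectors and $f_j$ the coordinates of $f$.

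If $j\leq d_0$, then $|\zeta(se_j)|=1$ for all small real $s$, and so $\Sigma_{jj}=0$. By (F3), both $f_j$ and $f_j'$ are cohomologous to the constant $v_j$. These coordinates satisfy \eqref{Coh} for every $\pi$, with a suitable $g$, and we discard them.

If $d_0<j\leq d_0+d_1$, choose $\alpha_j\in\bbR$ with $(2\pi e_j,e^{2\pi i\alpha_j})\in\Lambda$, and take the corresponding function $\chi$ from (F2). Choosing a branch of the logarithm on each sufficiently small cylinder, we can write $\chi=e^{2\pi ib}$ with a real $b\in B$. Then
$$
f_j-\alpha_j-(b-b\circ T^{-1})
$$
is an integer valued H\"older function of the past. We replace $f_j$ by this function. We treat $f_j'$ in the same way, with the same $\alpha_j$.

If $d_1+d_2=0$, the conclusion follows from the Bernoulli property of Gibbs measures \cite{Bow} and the theorems of Ornstein and Sinai \cite{Orn}. Otherwise we have two systems with values in $G=\bbZ^{d_1}\times\bbR^{d_2}$, with the same mean and the same covariance. For both of them the new group $\Lambda_0$ is $(2\pi\bbZ)^{d_1}\times\{0\}^{d_2}$. It contains no line, so the covariance is positive definite by (F3). By (F2), the spectral hypothesis of Proposition \ref{LLT} holds as well. Thus both systems satisfy Assumption \ref{Ass}, and Theorem \ref{AbsThm} completes the proof.\qed

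\section{Applications}\label{App}

\subsection{Independent summands: proof of Corollary \ref{IID}}
Since $f$ is aperiodic, $\Sigma$ is positive definite by (F3). Choose a finite set $\cA'\subset\bbR^d$ which contains $0$, generates a dense subgroup and satisfies $\ln|\cA'|>h$. Choose a strictly positive probability vector on $\cA'$ with entropy $h$. After applying an invertible affine map to $\cA'$, this distribution has mean $v$ and covariance $\Sigma$, and the differences of its atoms still generate a dense subgroup.

Let $(X',\mu')$ be the corresponding Bernoulli shift and let $f'(x')=x_0'$. If $(t,c)\in\Lambda'$, then evaluating the identity in (F2) at the fixed points of the shift gives $e^{it\cdot a}=c$ for all $a\in\cA'$. Hence $t=0$ and $c=1$. So all four invariants coincide, and the corollary follows from Theorem \ref{Main} with $Y=f'\circ\pi$.\qed

\subsection{Group extensions and generalized $T,T^{-1}$ transformations}
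Let $\Phi=(\Phi_y)_{y\in\bbR^d}$ be a measurable measure preserving action on a standard $\sigma$-finite measure space. For a Gibbs cocycle, consider the skew product
$$
T_{f,\Phi}(x,z)=\big(Tx,\Phi_{f(x)}z\big),
$$
which preserves the product measure. When $\Phi$ is the action of $\bbR^d$ on itself by translations, this is the $\bbR^d$-extension defined by $f$. When $d=1$, $v=0$ and $\Phi$ is a flow of positive entropy, it is a generalized $T,T^{-1}$ transformation. This construction is the source of the non-Bernoulli $K$-automorphisms of Kalikow \cite{Kal} and Rudolph \cite{Rud88}, including smooth ones.

\begin{corollary}\label{Skew}
(i) If two Gibbs cocycles have the same invariants $(h,v,\Sigma,\Lambda)$, then for every $\Phi$ the maps $T_{f,\Phi}$ and $T_{f',\Phi}$ are isomorphic, through an isomorphism which commutes with $\Phi$. In particular, the $\bbR^d$-extension of an aperiodic Gibbs cocycle is isomorphic in this way to a random walk on $\bbR^d$ with finitely supported steps.

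(ii) Let $f$ and $f'$ be real valued aperiodic Gibbs cocycles with zero means and asymptotic variances $\sigma^2$ and $\sigma'^2$. Let $\Phi$ and $\Phi'$ be Bernoulli flows whose time one maps have finite entropies $h(\Phi)$ and $h(\Phi')$. If
$$
h=h'\qquad\text{and}\qquad\sigma\,h(\Phi)=\sigma'\,h(\Phi'),
$$
then $T_{f,\Phi}$ and $T_{f',\Phi'}$ are isomorphic.
\end{corollary}

\begin{proof}
(i) With $\pi$ and $g$ as in \eqref{Coh}, the map $(x,z)\mapsto(\pi x,\Phi_{-g(x)}z)$ is the required isomorphism. For the last assertion, take the iid cocycle from the proof of Corollary \ref{IID}.

(ii) The skew product does not change if $f$ is replaced by $f/\sigma$ and $\Phi_y$ by $\Phi_{\sigma y}$. Do this for both systems. The two flows are then Bernoulli flows of equal entropy, and so they are isomorphic \cite{Orn}. The two cocycles have the same invariants, and (i) applies.
\end{proof}

Part (ii) complements the work of Austin \cite{Aus}, who showed for a large class of such skew products, over a fixed cocycle, that the entropy of the fiber is an isomorphism invariant.

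\end{document}
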